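# Attainable Cost Landscapes in Multitask LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functions of the feedback gain can be approximated, up to an additive constant, by the average cost of multitask linear quadratic regulation (LQR). Existing analyses guarantee a benign landscape for nearly identical systems and say little otherwise. We show that every LQR cost satisfies a ninth-order linear partial differential equation whose coefficients do not depend on the task. For systems with at least two states, this equation is the only constraint: each of its smooth solutions can be approximated, with any number of derivatives, by a multitask cost. Consequently, every smooth landscape occurs exactly when $d_x\ge2$ and $\min\{d_x,d_u\}\le2$, where $d_x$ and $d_u$ are the state and input dimensions. After a translation, the same landscapes occur among tasks whose bisimulation-based heterogeneity is zero at the optimum. The only exception is the case of two states and one input, where zero heterogeneity rules out spurious stationary points.

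## 1 Introduction

A common controller for $N$ linear quadratic regulation (LQR) tasks is usually sought by running policy gradient on the average cost:

$$J_{\rm avg}(K):=\frac1N\sum_{i=1}^N J^{(i)}(K).\tag{1}$$

For one task, the cost is nonconvex but has a single stationary point [2]. For several tasks with different dynamics, costs, and initial covariances, Stamouli et al. [1] introduce a bisimulation-based measure of heterogeneity. They bound the task-specific optimality gaps at the minimizer $K_\star$ of (1) and at the policy gradient limit $K_\infty$. Apart from a numerical factor, the two bounds differ only in the controller at which the measure is evaluated.

How much that difference matters depends on the shape of $J_{\rm avg}$. In this paper, we ask: *which shapes can a multitask LQR cost have, and which remain possible when the bisimulation-based measure vanishes at $K_\star$?* The dimensions are fixed and the number of tasks is free. Our contributions are the following:

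- We find a constant-coefficient differential equation that every LQR cost satisfies. It is nontrivial exactly when $d_x,d_u\ge3$ (Theorem 1).
- For $d_x\ge2$, we prove that the limits of multitask costs, modulo constants, are exactly its solutions (Theorem 2).
- We show that zero heterogeneity at $K_\star$ excludes none of these landscapes, up to translation, unless $(d_x,d_u)=(2,1)$ (Theorem 3). In that case it excludes all spurious stationary points (Proposition 1).
- For $d_x,d_u\ge2$, we show that $\Theta(d^{2(d_x+d_u-2)})$ tasks are necessary and sufficient to attain all polynomial solutions of degree $d$, at any accuracy (Corollary 2).

All proofs appear in Appendix A. We first review the closest work.

**Multitask Policy Gradient.** The bounds in [1], [3], [4] contain a heterogeneity-dependent bias. Convergence to a minimizer of the average cost is proved in [5]–[8] when the system matrices are sufficiently close. Shakeri et al. [9] give a covariance-based convergence condition and a numerical example of two plants with a spurious local minimum. Under sparsity constraints, the stabilizing set can have exponentially many components [10]. These works give sufficient conditions or particular examples. To our knowledge, neither the class of possible landscapes nor the equation describing it has been identified.

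**Approximation and Invariant Theory.** We approximate by matching Taylor polynomials and rescaling, as Dipierro, Savin, and Valdinoci [11] do for fractional harmonic functions. Since tasks cannot be subtracted, we must do this with positive weights. For that purpose we adapt Vinberg's highest-weight argument for invariant cones [12]. We also use the hook-shaped Young diagrams of Berele and Regev [13], a variant of Cayley's determinantal identity [14], and singular perturbation [15].

**Notation.** We write $\rho(A)$ for the spectral radius and $e_j$ for the coordinate vectors. The symbol $\partial$ denotes the matrix of partial derivatives with respect to a matrix variable, and $\mu(\partial)$ is the operator associated with a polynomial $\mu$. The largest absolute value on $C$ of a derivative of $f$ of order at most $k$ is $\|f\|_{C^k(C)}$. The degree-$d$ Taylor polynomial of $F$ at $0$, without its constant term, is $[F]_d$. A set *positively spans* a vector space if its nonnegative combinations fill that space.

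## 2 Problem Formulation

We work in the setting of [1]. A task is a tuple $(A,B,Q,R,\Sigma_0)$ with $Q\succeq0$, $R\succ0$, and $\Sigma_0\succ0$. For $K\in\mathbb R^{d_u\times d_x}$ such that $A_K:=A-BK$ satisfies $\rho(A_K)<1$, its cost is:

$$J(K)=\operatorname{tr}\big((Q+K^\top RK)\Sigma_K\big),\qquad \Sigma_K=A_K\Sigma_KA_K^\top+\Sigma_0 .$$

Let $P_K=A_K^\top P_KA_K+Q+K^\top RK$ and $E_K=2(RK-B^\top P_KA_K)$. Then $\nabla J(K)=E_K\Sigma_K$ [2]. For a collection of $N$ tasks, $\mathcal K_{\rm stab}$ is the set of controllers that stabilize all of them.

Scaling $Q$ and $R$ shows that a positive multiple of an LQR cost is an LQR cost. Moreover, for invertible matrices $g$ and $h$:

$$K\mapsto J(gKh)\ \text{ is the cost of }\ (hAh^{-1},\,hBg,\,h^{-\top}Qh^{-1},\,g^\top Rg,\,h\Sigma_0h^\top).\tag{2}$$

Set $E_K^{(ij)}=[E_K^{(i)}\ \ {-E_K^{(j)}}]$ and $A_K^{(ij)}=\operatorname{diag}(A_K^{(i)},A_K^{(j)})$. The bisimulation-based measure of [1], read as an infimum, is:

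$$b_{ij}(K)=\inf_{M,\sigma}\ \frac{\sqrt2\,\operatorname{tr}\big(M\operatorname{diag}(\Sigma_0^{(i)},\Sigma_0^{(j)})\big)}{\sigma\sqrt{\lambda_{\min}(M)}},\tag{3}$$

where $M\succ0$ and $\sigma\in(0,1)$ satisfy $M\succeq E_K^{(ij)\top}E_K^{(ij)}$ and $A_K^{(ij)\top}MA_K^{(ij)}\preceq(1-\sigma)M$.

**Lemma 1.** *For $K\in\mathcal K_{\rm stab}$, we have $b_{ij}(K)=0$ if and only if $K$ minimizes both $J^{(i)}$ and $J^{(j)}$.*

We say that a collection has *zero heterogeneity* if all $b_{ij}$ vanish at some $K_\star\in\mathcal K_{\rm stab}$. Every task-specific optimality gap of $K_\star$ is then zero.

### 2.1 Limitations of Heterogeneity at the Optimum

Even two tasks with zero heterogeneity can have a spurious local minimum.

**Example 1 (Near Resonance).** For $\eta\in(0,1)$, let $Q=0$, $R=1$, and:

$$A=\begin{bmatrix}1/2&1&0\\ \eta^2-1&0&1\\ 1/4&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1/2\\0\\1/4\end{bmatrix}.$$

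Under $K=se_1^\top$, the characteristic polynomial $z^3+a_1z^2+a_2z+a_3$ has $(a_1,a_2,a_3)=(2u,\,1-\eta^2,\,u)$, where $u=(s-1)/4$. By Jury's test, it is stable when $3|u|<2-\eta^2$. By the Yule–Walker equations, the squared $\mathcal H_2$ norm of its reciprocal is:

$$\frac{1+a_2-a_1a_3-a_3^2}{\big((1+a_2)^2-(a_1+a_3)^2\big)(1-a_2+a_1a_3-a_3^2)}.$$

Hence, in the limit $\Sigma_0\to e_3e_3^\top$, the cost $J(se_1^\top)$ becomes:

$$j_\eta(s)=\frac{s^2(2-\eta^2-3u^2)}{\big((2-\eta^2)^2-9u^2\big)(u^2+\eta^2)}.\tag{4}$$

For $\eta=0.1$, we have $j_\eta(2)<30$, while $j_\eta(1)$ and $j_\eta(3.5)$ exceed $50$.

Form one task by taking $\Sigma_0=e_3e_3^\top+tI$ and applying (2) with $g=1$ and $h=\operatorname{diag}(1,t,t)$. Let the other task be $(0,0,0,1,\operatorname{diag}(t,1,1))$. Both are minimized at $K_\star=0$. As $t\to0$, the function $2J_{\rm avg}$ converges uniformly to $j_\eta(K_1)+K_2^2+K_3^2$ on $[1,3.5]\times[-6,6]^2$. For small $t$, it therefore has a local minimizer inside this box.

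### 2.2 Toward a Description of All Landscapes

Our goal is to describe everything that can happen. Policy gradient ignores additive constants, so we ignore them as well.

**Definition 1 (Attainable Landscapes).** Let $\Omega\subseteq\mathbb R^{d_u\times d_x}$ be open and convex. A function $f\in C^\infty(\Omega)$ is *attainable* if, for every compact $C\subset\Omega$, $k\in\mathbb N$, and $\varepsilon>0$, some finite collection of tasks and some $c_0\in\mathbb R$ satisfy:

$$\bar K+C\subset\mathcal K_{\rm stab},\qquad \|J_{\rm avg}(\bar K+\cdot)-c_0-f\|_{C^k(C)}\le\varepsilon,\tag{5}$$

with $\bar K=0$. It is *attainable with zero heterogeneity* if (5) can always be met by a collection with zero heterogeneity and some shift $\bar K$.

The shift may depend on $C$, $k$, and $\varepsilon$. Its role is to move the prescribed landscape away from the common optimum.

## 3 A Task-Independent Equation for LQR Costs

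Consider the following equation for a function $f$ of the gain:

$$\det(U^\top\partial\,V)^3f=0\qquad\text{for all }U\in\mathbb R^{d_u\times3},\ V\in\mathbb R^{d_x\times3}.\tag{6}$$

For $d_x=d_u=3$, it reads $\det(\partial)^3f=0$. For $\min\{d_x,d_u\}\le2$, the determinant vanishes identically and every smooth function is a solution.

### 3.1 Polynomial Solutions

Let $\delta_k(Z)$ be the leading principal $k\times k$ minor of $Z\in\mathbb R^{d_u\times d_x}$. Let $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ be a partition with at most $\min\{d_x,d_u\}$ nonzero parts. We define:

$$\Delta_\lambda=\prod_k\delta_k^{\lambda_k-\lambda_{k+1}},\qquad \mathcal P_\lambda=\operatorname{span}\{\Delta_\lambda(gZh):g,h\text{ invertible}\}.$$

Note that $\lambda_3$ counts the factors of $\Delta_\lambda$ that are minors of size at least three.

**Lemma 2.** *The polynomial solutions of (6) form the space $\mathcal V:=\bigoplus_{\lambda_3\le2}\mathcal P_\lambda$.*

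We write $\mathcal V_d$ for the elements of $\mathcal V$ with degree at most $d$ and no constant term.

### 3.2 The Equation for a Single Task

**Theorem 1 (Universal Equation for LQR Costs).** *Every LQR cost satisfies (6) on its set of stabilizing controllers.*

The proof writes the cost as an integral of squared transfer functions. Each transfer function involves only partitions with $\lambda_2\le1$, and a product of two of them involves only partitions with $\lambda_3\le2$.

By linearity, (6) also holds for $J_{\rm avg}$ and for every entry of the gradient differences $\nabla J^{(i)}-\nabla J^{(j)}$ studied in [1]. Next, we show that no further equation or inequality constrains multitask costs when $d_x\ge2$.

## 4 Attainable Landscapes in Multitask LQR

Our building blocks are limits of tasks with two slow states and $d_x-2$ fast states. For a square matrix $Y$, let $S(Y)=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}$ be the Schur complement onto its leading $2\times2$ block. For a $2\times2$ matrix, $S(Y)=Y$. For $c,w\in\mathbb R^2$ and a $2\times2$ matrix $Y$ with positive trace and determinant, set:

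$$\psi_{c,w}(Y)=\int_0^\infty(c^\top e^{-tY}w)^2\,dt .$$

**Definition 2 (Reduced Costs).** Let $d_x,d_u\ge2$. A *reduced cost* is a function defined near $Z=0$ by:

$$F(Z)=\psi_{c,w}\big(S(\bar Y+\iota gZh)\big),\qquad \bar Y=\operatorname{diag}(Y_0,I_{d_x-2}).$$

Here $Y_0\in\mathbb R^{2\times2}$ has positive trace and determinant, and $\iota$ is the $d_x\times d_u$ rectangular identity. The matrix $g$ is upper triangular, $h$ is lower triangular, and both have positive diagonals.

**Lemma 3.** *Given reduced costs $F_1,\dots,F_N$ and $d\ge1$, there are tasks with costs $J_1,\dots,J_N$ and a common stabilizing controller $\hat K$ such that each $[J_i(\hat K+\cdot)]_d$ is arbitrarily close to $[F_i]_d$. We may impose either of the following conditions:*

*(i) $\hat K=0$, and $Q\succ0$ for every task.*

*(ii) $Q=0$ and $\rho(A)<1$ for every task.*

Under (ii), every task is minimized at $K=0$, so the collection has zero heterogeneity.

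**Lemma 4.** *Let $d_x,d_u\ge2$. For every nonempty $\lambda$ with $\lambda_3\le2$, the number $\Delta_\lambda(\partial)F(0)$ is positive for some reduced cost $F$ and negative for another.*

These sign changes remove the need for negative weights.

**Lemma 5.** *Let $d_x\ge2$ and $d\ge1$. There are at most $2\dim\mathcal V_d$ tasks and a common stabilizing controller $\hat K$, satisfying (i), such that the polynomials $[J_i(\hat K+\cdot)]_d$ positively span $\mathcal V_d$. If $(d_x,d_u)\ne(2,1)$, the same holds with (ii) in place of (i).*

We can now state our main results.

**Theorem 2 (Attainable Landscapes).** *Let $d_x\ge2$. A function $f\in C^\infty(\Omega)$ is attainable if and only if it satisfies (6). The tasks can be chosen with $Q^{(i)}\succ0$.*

**Theorem 3 (Attainable Landscapes under Zero Heterogeneity).** *Let $d_x\ge2$ and $(d_x,d_u)\ne(2,1)$. A function $f\in C^\infty(\Omega)$ is attainable with zero heterogeneity if and only if it satisfies (6).*

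The dimension conditions in both theorems are necessary.

**Proposition 1 (Exceptional Dimensions).** *If $d_x=1$, then $J_{\rm avg}$ is convex. If $(d_x,d_u)=(2,1)$ and the collection has zero heterogeneity, then:*

$$\langle\nabla J^{(i)}(K),K-K_\star\rangle>0\qquad\text{for all }i\text{ and all }K\in\mathcal K_{\rm stab}\setminus\{K_\star\}.$$

*In the latter case, $K_\star$ is the only stationary point of $J_{\rm avg}$.*

**Corollary 1 (Policy Gradient Traps).** *In the dimensions of Theorem 3, collections with zero heterogeneity can have arbitrarily many nondegenerate local minimizers of $J_{\rm avg}$, each strictly suboptimal for every task. For small step sizes, each attracts policy gradient from an open set of initial controllers.*

**Corollary 2 (Number of Tasks).** *Fix $d_x,d_u\ge2$. Let $N(d)$ be the least number such that every element of $\mathcal V_d$ is attainable on $\mathbb R^{d_u\times d_x}$ by collections of at most $N(d)$ tasks. Then $N(d)=\Theta(d^{2(d_x+d_u-2)})$ as $d\to\infty$.*

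**Remark 1 (Result Interpretation).** In Corollary 1, the bound of [1] at $K_\star$ is zero, while every task has a positive gap at a trapped limit $K_\infty$. The measure at $K_\infty$ in their asymptotic bound therefore cannot be replaced by the measure at $K_\star$ without a further assumption, such as one on the initialization. Our tasks may be badly conditioned and need not have nearby parameters, so there is no conflict with [1] or [5]–[8]. The choice $Q=0$ in (ii) is a normal form: by (7) below, the optimality gap of any task with an optimal controller is a cost of this type in the variable $K-K_\star^{(i)}$.

## 5 Illustrative Cases

We specialize the results to three pairs of dimensions, the first two taken from the examples of [1]. The attainability statements range over all tasks of the given size, including nonphysical ones.

**Inverted Pendulum ($d_x=2$, $d_u=1$).** Every smooth landscape is attainable. Under zero heterogeneity, however, there is exactly one stationary point.

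**Unicycle ($d_x=3$, $d_u=2$).** Every smooth landscape is attainable even with zero heterogeneity. For instance, tasks that agree on the optimal controller can have an average cost that is strongly concave on an arbitrarily large ball.

**Three States and Three Inputs.** Every polynomial of degree at most eight is attainable, including $\pm(\det K)^2$. On the other hand, Cayley's identity [14] states that $\det(\partial)(\det K)^s=s(s+1)(s+2)(\det K)^{s-1}$. It gives $\det(\partial)^3(\det K)^3=8640$. Since (6) passes to uniform limits in the sense of distributions, $(\det K)^3$ cannot be uniformly approximated on any ball, even by signed combinations of LQR costs and constants.

## 6 Future Work

Our constructions vary the costs and initial covariances along with the dynamics. We have not determined the attainable landscapes when only the dynamics vary, as in domain randomization, nor which convex functions are attainable when $d_x=1$. It would also be useful to quantify how the conditioning of the tasks and the shift $\bar K$ must grow with the accuracy.

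# Appendix

## A Proofs

We abbreviate $n=d_x$, $m=d_u$, and $D_k=\delta_k(\partial)$. A partition is a *hook* if $\lambda_2\le1$. We use the following classical facts.

- **(F1)** [16] The polynomial ring is the direct sum of the spaces $\mathcal P_\lambda$, which are orthogonal for the inner product $\langle\mu,f\rangle=\mu(\partial)f(0)$. The space $\mathcal P_\lambda$ is spanned by the matrix entries of the Schur functor $\mathbb S_\lambda(Z)$ and has dimension $\dim\mathbb S_\lambda\mathbb R^m\cdot\dim\mathbb S_\lambda\mathbb R^n$.
- **(F2)** [16] Suppose a polynomial is homogeneous in each row and each column, and is unchanged when a multiple of a row or column is added to a later one. Then it is a scalar multiple of some $\Delta_\lambda$.
- **(F3)** [16], [17] The product $\mathcal P_\nu\mathcal P_{\nu'}$ lies in the sum of those $\mathcal P_\lambda$ whose Littlewood–Richardson coefficient $c^\lambda_{\nu\nu'}$ is nonzero.
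- **(F4)** [17] For square $X$, we have $\operatorname{tr}X^k=\sum_{j=0}^{k-1}(-1)^j\operatorname{tr}\mathbb S_{(k-j,1^j)}(X)$.
- **(F5)** [18] The ideal generated by $\mathcal P_\nu$ is $\bigoplus_{\lambda\supseteq\nu}\mathcal P_\lambda$.

### A.1 Proof of Lemma 1

The quotient in (3) is at least a fixed positive multiple of $\|M\|^{1/2}\ge\|E_K^{(ij)}\|$. Hence $b_{ij}(K)=0$ implies $E_K^{(i)}=E_K^{(j)}=0$. Conversely, suppose these matrices vanish. Lyapunov's theorem gives a feasible pair $(M,\sigma)$, and replacing $M$ by $tM$ with $t\downarrow0$ sends the quotient to zero.

It remains to see that $E_K=0$ exactly at minimizers. Since $\Sigma_K\succ0$, a minimizer satisfies $E_K=0$. If $E_K=0$, the cost difference formula of [2] gives, for stabilizing $K+Z$:

$$J(K+Z)-J(K)=\operatorname{tr}\big(Z^\top(R+B^\top P_KB)Z\,\Sigma_{K+Z}\big),\tag{7}$$

which is positive for $Z\neq0$. ∎

### A.2 Proof of Lemma 2

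The claim is trivial if $\min\{m,n\}\le2$. Otherwise, the polynomials $q(Z)=\det(U^\top ZV)^3$ span $\mathcal P_{(3,3,3)}$. A polynomial $f$ satisfies $q(\partial)f=0$ if and only if $\langle pq,f\rangle=0$ for every polynomial $p$. The solutions therefore form the orthogonal complement of the ideal generated by $\mathcal P_{(3,3,3)}$. By (F1) and (F5), this complement is $\mathcal V$. ∎

### A.3 Proof of Theorem 1

Fix a stabilizing $K$. By Parseval's identity, for small $Z$:

$$J(K+Z)=\frac1{2\pi}\int_0^{2\pi}\|T(Z,e^{\mathrm i\theta})\|_F^2\,d\theta,\qquad T(Z,z)=\begin{bmatrix}Q^{1/2}\\R^{1/2}(K+Z)\end{bmatrix}(zI-A_K+BZ)^{-1}\Sigma_0^{1/2}.$$

Set $G=(zI-A_K)^{-1}$ and $M=-GB$. The inverse in $T$ equals $\sum_{k\ge0}(MZ)^kG$, with uniform convergence on $|z|=1$. For $k\ge1$, the degree-$k$ part of each entry of $T$ thus has the form:

$$u^\top Z(MZ)^{k-1}v=\frac1k\,\frac{d}{ds}\Big|_{s=0}\operatorname{tr}\big[((M+svu^\top)Z)^k\big]$$

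for some complex vectors $u,v$. By (F1), (F4), and $\mathbb S_\lambda(M'Z)=\mathbb S_\lambda(M')\mathbb S_\lambda(Z)$, its real and imaginary parts lie in the sum of the spaces $\mathcal P_\nu$ over hooks $\nu$.

Now let $\nu,\nu'$ be hooks, and suppose that $c^\lambda_{\nu\nu'}>0$ with $\lambda_3\ge3$. Take a Littlewood–Richardson tableau of shape $\lambda/\nu$ and content $\nu'$. It contains the boxes $(2,2)$, $(2,3)$, $(3,2)$, and $(3,3)$. By column strictness, the entries $i$ at $(3,2)$ and $j$ at $(3,3)$ are at least $2$. Every such letter occurs only once, because $\nu'$ is a hook, so $i<j$. Reading rows from right to left, we meet $j$ before the only $i$. This violates the lattice condition.

By (F3), each homogeneous Taylor term of $\|T\|_F^2$ therefore lies in $\mathcal V$, and so does its integral over $\theta$. Lemma 2 now gives (6) at $K$. ∎

### A.4 Proof of Lemma 3

*Step 1: the two-time-scale limit.* Fix a reduced cost $F$, and pad $c,w$ with zeros to obtain $\hat c,\hat w\in\mathbb R^n$. Let $\Lambda=\operatorname{diag}(\epsilon I_2,I_{n-2})$ and consider, for symmetric $X$:

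$$X=(I-\Lambda Y)X(I-\Lambda Y)^\top+\epsilon\hat w\hat w^\top.\tag{8}$$

After division of its $(1,1)$ block by $\epsilon$, equation (8) reads:

$$\begin{aligned}
(YX)_{11}+(YX)_{11}^\top-\epsilon(YXY^\top)_{11}&=ww^\top,\\
(YX)_{21}+\epsilon(XY^\top-YXY^\top)_{21}&=0,\\
(YX)_{22}+(YX)_{22}^\top-(YXY^\top)_{22}&=0.
\end{aligned}$$

Only the first line is present if $n=2$. At $(\epsilon,Y)=(0,\bar Y)$, the left-hand sides are $Y_0X_{11}+X_{11}Y_0^\top$, $X_{21}$, and $X_{22}$. This linear map is invertible, so the solution $X(\epsilon,Y)$ is analytic near $(0,\bar Y)$.

Let $\Pi=\begin{bmatrix}I_2\\-Y_{22}^{-1}Y_{21}\end{bmatrix}$, so that $Y\Pi=\begin{bmatrix}S(Y)\\0\end{bmatrix}$. Substitution shows that $X(0,Y)=\Pi W\Pi^\top$, where $S(Y)W+WS(Y)^\top=ww^\top$. Hence:

$$\hat c^\top X(0,Y)\hat c=\psi_{c,w}(S(Y)).\tag{9}$$

Given $\hat K$, define:

$$B=h\Lambda\iota g,\qquad A=h(I-\Lambda\bar Y)h^{-1}+B\hat K,\qquad \Sigma_0=\epsilon\,h\hat w\hat w^\top h^\top .$$

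With $Y=\bar Y+\iota gZh$, we have $A_{\hat K+Z}=h(I-\Lambda Y)h^{-1}$. At $Z=0$, this matrix is similar to $\operatorname{diag}(I_2-\epsilon Y_0,0)$, which is stable for small $\epsilon>0$. For $Z$ near $0$, we then have $\Sigma_{\hat K+Z}=hX(\epsilon,Y)h^\top$.

*Step 2: condition (i).* Take $\hat K=0$, $v=h^{-\top}\hat c$, $Q=vv^\top$, and $R=0$. Then $J(Z)=\hat c^\top X(\epsilon,Y)\hat c$. By (9) and analyticity, $[J]_d\to[F]_d$ as $\epsilon\to0$.

*Step 3: condition (ii).* Let $P\in\mathbb R^{m\times n}$ have leading block $\operatorname{diag}(1,\kappa)$, with $\kappa>0$, and zeros elsewhere. By the triangularity of $g$ and $h$, we have $\iota gPh=\operatorname{diag}(G,0)$ for a $2\times2$ matrix $G$ with $\det G>0$. Moreover, $\operatorname{tr}G\to g_{11}h_{11}>0$ as $\kappa\to0$. Fix one $\kappa$ such that $\operatorname{tr}G>0$ for all of $F_1,\dots,F_N$.

Set $\hat K=-TP$, with a common $T>0$. Then $A$ is similar to $\operatorname{diag}(I_2-\epsilon(Y_0+TG),0)$. For large $T$, the matrix $Y_0+TG$ has positive trace and determinant, so $\rho(A)<1$ for small $\epsilon$.

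Since $h^{-\top}$ is upper triangular, $v=h^{-\top}\hat c$ is supported on its first two coordinates. Choose $u$ with $P^\top u=v$, and take $Q=0$ and $R=T^{-2}uu^\top$. Then:

$$J(\hat K+Z)=(v-Z^\top u/T)^\top\,hX(\epsilon,Y)h^\top\,(v-Z^\top u/T).$$

Taking $T$ large and then $\epsilon$ small makes $[J(\hat K+\cdot)]_d$ arbitrarily close to $[F]_d$, simultaneously for all $N$ reduced costs.

Finally, add a small positive multiple of the identity to $R$ and $\Sigma_0$, and also to $Q$ in case (i). This produces admissible tasks, leaves stability unchanged, and changes the Taylor polynomials arbitrarily little. ∎

### A.5 Proof of Lemma 4

Take $g=I$ and $h=I$. Set $a=\lambda_1-\lambda_2$ and $b=\lambda_2$, so that $(a,b)\ne(0,0)$.

*Step 1: reduction to two states.* Write a $k\times k$ matrix as $Y=\begin{bmatrix}Y'&p\\q^\top&y\end{bmatrix}$ with $y>0$, and let $\tilde Y=Y'-pq^\top/y$. We claim that, for smooth $\Phi$:

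$$D_k\big[y^s\Phi(\tilde Y)\big]=(s+k-1)\,y^{s-1}(D_{k-1}\Phi)(\tilde Y).\tag{10}$$

Both sides are linear in a finite Taylor polynomial of $\Phi$ at $\tilde Y$. It therefore suffices to treat exponentials $\Phi(\tilde Y)=\exp\operatorname{tr}(\Xi^\top\tilde Y)$. On $H=y^s\Phi(\tilde Y)$, the operator $D_k$ acts as $\det\Xi\,\partial_y-\partial_q^\top\operatorname{adj}(\Xi)\partial_p$, and:

$$\partial_yH=\Big(\frac sy+\frac{p^\top\Xi q}{y^2}\Big)H,\qquad -\partial_q^\top\operatorname{adj}(\Xi)\partial_pH=\det\Xi\,\Big(\frac{k-1}y-\frac{p^\top\Xi q}{y^2}\Big)H .$$

Combining these identities proves (10).

Let $\pi(Y)=\det Y_{22}$, with $\pi=1$ for $k=2$. For $k\ge3$, we have $S(Y)=S(\tilde Y)$ and $\pi(Y)=y\,\pi(\tilde Y)$. Induction on $k$ gives, for $Y_{22}$ near the identity:

$$D_k\big[\pi^s\,(\phi\circ S)\big]=(s+2)(s+3)\cdots(s+k-1)\;\pi^{s-1}\,\big((D_2\phi)\circ S\big).\tag{11}$$

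The operator $\Delta_\lambda(\partial)$ has $a$ factors $D_1$ and $b$ other factors, at most two of which have size three or more. We first apply the factors $D_1$ and $D_2$, which act directly on $\psi_{c,w}$.

We apply the remaining factors in decreasing order of size. Before each application, we may freeze the entries outside its block at their values in $\bar Y$. By (11) with $s=0$, the first factor $D_l$ acts as $(l-1)!\,D_2$ and leaves a factor $\pi^{-1}$. By (11) with $s=-1$, the second factor $D_k$ acts as $(k-2)!\,D_2$. Since $\pi(\bar Y)=1$, the number $\Delta_\lambda(\partial)F(0)$ is a positive multiple of $D_1^aD_2^b\psi_{c,w}(Y_0)$.

*Step 2: the case $b=0$.* For $Y=\operatorname{diag}(y,1)$, $c=(1,1)^\top$, and $w=(1,\gamma)^\top$:

$$\psi_{c,w}=\frac1{2y}+\frac{2\gamma}{1+y}+\frac{\gamma^2}2 .$$

Its $a$-th derivative in $y$ is a nonconstant affine function of $\gamma$, so it takes both signs.

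*Step 3: formulas for $b\ge1$.* Take $c=e_1$ and $w=(1,\gamma)^\top$. Write $D=D_2$, $\tau=\operatorname{tr}Y$, $\delta=\det Y$, and $\ell=y_{22}-\gamma y_{12}$. Then $\psi=\psi_{c,w}$ is the squared continuous-time $\mathcal H_2$ norm of $(\zeta+\ell)/(\zeta^2+\tau\zeta+\delta)$, so:

$$2\psi=\varphi/\delta,\qquad \varphi=(\delta+\ell^2)/\tau .$$

For a function $v$ that is homogeneous of degree $k$, the product rule and Euler's identity give:

$$D(\delta^sv)=s(s+1+k)\,\delta^{s-1}v+\delta^sDv.\tag{12}$$

On functions independent of $y_{21}$, the operator $D$ equals $\partial_{11}\partial_{22}$. Together with (12), this yields:

$$D\varphi=\frac1\tau-\frac{2\ell}{\tau^2}+\frac{2(\delta+\ell^2)}{\tau^3},\qquad \chi:=D^2\varphi=\frac{4(\tau^2-6\ell\tau+6\ell^2+6\delta)}{\tau^5}.$$

The functions $\varphi$, $D\varphi$, and $\chi$ have degrees $1$, $-1$, and $-3$. Applying (12) again:

$$2D\psi=\frac2{\tau^3}-\frac{2\ell(\tau-\ell)}{\tau^3\delta}-\frac{\ell^2}{\tau\delta^2},\qquad 2D^2\psi=\frac\chi\delta.\tag{13}$$

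For $b\ge2$, induction with (12) gives:

$$2D^b\psi=\sum_{j=1}^{b-1}\chi_j\,\delta^{-j},\qquad \chi_{b-1}=\chi\prod_{j=1}^{b-2}j(j+2),\tag{14}$$

where each $\chi_j$ is homogeneous and analytic on $\{\tau>0\}$.

*Step 4: signs for $b\ge1$.* Restrict to $Y_0=\begin{bmatrix}y&1\\0&1\end{bmatrix}$ with $y>0$. On this line, $D_1=d/dy$, $\delta=y$, $\tau=1+y$, and $\ell=1-\gamma$ is an arbitrary constant.

Let $b=1$. For $\ell=0$, (13) gives $2D\psi=2(1+y)^{-3}$. For $\ell=1$, it gives a double pole at $y=0$ with leading coefficient $-1$. The $a$-th derivatives of these two functions have opposite signs for small $y$.

Let $b\ge2$. By (14), the coefficient of $y^{1-b}$ in the Laurent expansion of $D^b\psi$ is a positive multiple of $1-6\ell+6\ell^2$, and no lower power occurs. This expression equals $1$ for $\ell=0$ and $-1/2$ for $\ell=1/2$. Again, the $a$-th derivatives have opposite signs for small $y$. ∎

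### A.6 Proof of Lemma 5

*Case $m\ge2$.* By Theorem 1 and Lemmas 2 and 3, we have $[F]_d\in\mathcal V_d$ for every reduced cost $F$. Suppose these polynomials do not positively span $\mathcal V_d$. By separation, the closed cone:

$$\mathcal M=\{\mu\in\mathcal V_d:\ \mu(\partial)F(0)\ge0\text{ for every reduced cost }F\}$$

contains some $\mu\ne0$. Reduced costs are preserved by $F\mapsto F(g\cdot h)$, for $g,h$ as in Definition 2. By the chain rule, $\mathcal M$ is preserved by $\mu\mapsto\mu(g^\top\cdot h^\top)$.

In particular, for $s>0$, we may multiply a row or column of the argument by $s$, or add $s$ times a row or column to a later one. The result is a polynomial in $s$ with values in $\mathcal M$. Dividing by its highest power and letting $s\to\infty$ shows that its leading coefficient lies in $\mathcal M\setminus\{0\}$.

Applying this to every row and column scaling, we may assume that $\mu$ is homogeneous in each row and column. Whenever an addition changes $\mu$, replace $\mu$ by the corresponding leading coefficient. This preserves homogeneity and transfers degree from a later row or column to an earlier one, so the process terminates. By (F2), it ends at a nonzero multiple of some $\Delta_\lambda\in\mathcal V_d$. This contradicts Lemma 4.

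By Steinitz's theorem, a positively spanning set contains one with at most $2\dim\mathcal V_d$ elements. Positive spanning by a finite set persists under small perturbations. Lemma 3 therefore provides the tasks, under either (i) or (ii).

*Case $m=1$, condition (i).* Take the tasks for $m=2$ and set the second row of the gain to zero. This gives the costs of the single-input tasks $(A,Be_1,Q,R_{11},\Sigma_0)$. Restriction maps the space $\mathcal V_d$ for $m=2$ onto that for $m=1$, so it preserves positive spanning.

*Case $m=1$, $n\ge3$, condition (ii).* Let $\hat K=e_1^\top$, and consider all tasks that satisfy (ii) and are stabilized by $\hat K$. Suppose that $\mu(\partial)J(\hat K)\ge0$ for all of them, for some nonzero $\mu\in\mathcal V_d$.

Choose $v\in\mathbb R^n$ with $v_1=1$ such that $p(\xi)=\mu(\xi v^\top)$ is a nonzero polynomial. Its degree $a$ is at least one, because $\mu(0)=0$. The matrix $h=ve_1^\top+t(I-e_1e_1^\top)$ satisfies $\hat Kh=\hat K$, so (2) preserves our class of tasks for $t>0$. Letting $t\to0$ gives:

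$$p(d/ds)\,J(se_1^\top)\big|_{s=1}\ge0\tag{15}$$

for every task in the class. By continuity, this also holds for singular $\Sigma_0$.

Fix $y\in\mathbb R$. Pad Example 1 with zero blocks, and apply (2) with $g=\beta:=1+4\eta y$ and $h=I$. For small $\eta$, inequality (15) then applies to the function $j_\eta(\beta s)$. With $\omega(y)=1/(1+y^2)$, formula (4) gives, for each $l\ge0$:

$$j_\eta^{(l)}(1+4\eta y)=\tfrac12\,4^{-l}\eta^{-l-2}\big(\omega^{(l)}(y)+O(\eta)\big).$$

Multiply (15) by $\eta^{a+2}$ and let $\eta\to0$. It follows that $\omega^{(a)}$ does not change sign on $\mathbb R$. This is impossible, since it is not identically zero and its integral vanishes. Hence the class positively spans $\mathcal V_d$, and Steinitz's theorem bounds the number of tasks. ∎

### A.7 Proof of Theorems 2 and 3

*Necessity.* Equation (6) is linear and translation invariant, and constants solve it. Theorem 1 and (5) with $k=9$ show that $f$ solves it.

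*Reduction to polynomials.* Let $f$ solve (6), which is equivalent to a finite system. We use the Malgrange–Ehrenpreis approximation theorem [19, Section 7.6]. It states that, on a convex open set, every smooth solution of a finite system $p_1(\partial)f=\dots=p_r(\partial)f=0$ is a $C^\infty$ limit of linear combinations of exponential-polynomial solutions.

These combinations are entire. Their Taylor polynomials also solve (6), because its operators are homogeneous. When (6) is trivial, Weierstrass approximation gives the same conclusion. Taking real parts and using Lemma 2, we may assume that $f\in\mathcal V_d$ for some $d\geq1$.

*Rescaling.* Write $f=\sum_{l=1}^df_l$, with $f_l\in\mathcal V_d$ homogeneous of degree $l$. Take $J_1,\dots,J_N$ and $\hat K$ from Lemma 5, using (i) for Theorem 2 and (ii) for Theorem 3. Choose weights such that:

$$f_l=\sum_{i=1}^N\theta_{il}\,[J_i(\hat K+\cdot)]_d .$$

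We may take all $\theta_{il}>0$, since a positively spanning set has a linear relation with strictly positive coefficients. For $t\in(0,1)$, define:

$$J^{(i)}(K)=N\Big(\sum_{l=1}^dt^{-l}\theta_{il}\Big)J_i(tK),\qquad \bar K=\hat K/t .$$

By (2), these are LQR costs, and the relevant condition (i) or (ii) is preserved. For small $t$, we have $\bar K+C\subset\mathcal K_{\rm stab}$. If $r_i$ denotes the Taylor remainder of $J_i(\hat K+\cdot)$ beyond degree $d$, then:

$$J_{\rm avg}(\bar K+K)-J_{\rm avg}(\bar K)-f(K)=\sum_{i,l}\theta_{il}\,t^{-l}r_i(tK).$$

Every derivative of $K\mapsto r_i(tK)$ of order at most $k$ is $O(t^{d+1})$ on $C$. The right-hand side is thus $O(t)$ in $C^k(C)$, which proves (5). Under (i), we have $\bar K=0$. Under (ii), Lemma 1 gives zero heterogeneity at $K_\star=0$. ∎

### A.8 Proof of Proposition 1

If $n=1$, then $J(K)=\Sigma_0(Q+K^\top RK)/y(K)$, where $y(K)=1-(A-BK)^2$ is concave. The function $(K,y)\mapsto(Q+K^\top RK)/y$ is jointly convex and nonincreasing in $y>0$. Hence $J$ is convex, and so is $J_{\rm avg}$.

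Let $(n,m)=(2,1)$. Fix a task and set $Z=K-K_\star\neq0$. The characteristic polynomial $p_s$ of $A_{K_\star+sZ}$ is affine in $s$, and the Sherman–Morrison formula gives:

$$Z(zI-A_{K_\star+sZ})^{-1}=Z\operatorname{adj}(zI-A_{K_\star})/p_s(z).$$

For a stable monic quadratic $p$ and a real polynomial $q$ of degree at most one, the Yule–Walker equations give:

$$\|q/p\|_{\mathcal H_2}^2=\frac1{2(1-p(0))}\Big(\frac{q(1)^2}{p(1)}+\frac{q(-1)^2}{p(-1)}\Big).$$

Set $\ell_0(s)=1-p_s(0)$ and $\ell_\pm(s)=p_s(\pm1)$. By Jury's test, stability is equivalent to positivity of these three affine functions. They are positive at $s=0$ and $s=1$, hence on $[0,1]$. By (7), there are constants $c_\pm\ge0$, not both zero, such that:

$$J(K_\star+sZ)-J(K_\star)=\frac s{\ell_0(s)}\Big(c_+\frac s{\ell_+(s)}+c_-\frac s{\ell_-(s)}\Big).$$

Each ratio $s/\ell(s)$ has derivative $\ell(0)/\ell(s)^2>0$. The derivative of the right-hand side at $s=1$ is therefore positive, as claimed. ∎

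### A.9 Proof of Corollaries 1 and 2

For Corollary 1, let $f(K)=\sum_{p,q}\cos K_{pq}$. A function of one entry solves (6), because $U^\top e_pe_q^\top V$ has rank at most one. Apply Theorem 3 with $k=2$ on a ball whose interior contains as many minimizers of $f$ as desired. For small $\varepsilon$, they persist as nondegenerate local minimizers of $J_{\rm avg}(\bar K+\cdot)$.

At most one of them corresponds to $K_\star$. By (7), the others are strictly suboptimal for every task. At each of them, the map $K\mapsto K-\alpha\nabla J_{\rm avg}(K)$ is a local contraction for small $\alpha>0$.

For Corollary 2, Section A.7 gives $N(d)\le2\dim\mathcal V_d$. Conversely, the polynomials $[J_{\rm avg}]_d$ of collections of at most $N$ tasks stabilized by $0$ form a semialgebraic set of dimension at most $N(3n^2+nm+m^2)$. For $N=N(d)$, this set is dense in $\mathcal V_d$. A semialgebraic set has the same dimension as its closure, so $N(d)\ge\dim\mathcal V_d/(3n^2+nm+m^2)$.

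It remains to estimate $\dim\mathcal V_d$. Weyl's formula states that:

$$\dim\mathbb S_\lambda\mathbb R^n=\prod_{1\le i<j\le n}\frac{\lambda_i-\lambda_j+j-i}{j-i}.$$

For partitions of size at most $d$ with $\lambda_3\le2$, the $2n-3$ factors with $i\le2$ are $O(d)$, and the others are bounded. There are $O(d^2)$ such partitions. By (F1), $\dim\mathcal V_d=O(d^{2n+2m-4})$. The two-part partitions with $\lambda_2$ and $\lambda_1-\lambda_2$ in $[d/6,d/3]$ give a lower bound of the same order. ∎
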